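\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{A four-lineage criterion for two timescales\\ in stochastic evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

Diffusion approximations for evolutionary games in structured populations rest on a separation of timescales that is usually verified one model at a time. We give a necessary and sufficient condition for this separation. It applies to any population on a fixed finite set of sites in which, under neutrality, parents are assigned by independent and identically distributed random maps and all lineages eventually coalesce. Different lineages may be arbitrarily dependent. Let $N_e$ be the largest expected coalescence time of two lineages, and $\tau_4$ the expected time to the common ancestor of four lineages sampled according to reproductive value. Then $\tau_4\le 3N_e/2$. When $N_e\to\infty$, the ratio $\tau_4/N_e$ tends to $3/2$ if and only if the neutral type frequency, started from independent types, converges to the Wright-Fisher diffusion with $N_e$ steps as unit of time. Every sample whose members are drawn with bounded bias then follows the Kingman coalescent after an instantaneous phase. A version of the genealogical criterion holds for any unit of time. No condition on three lineages, such as the one-third law, can replace it. For two strategies, under three one-step conditions that keep selection no stronger than drift and frequency changes small, the criterion yields a diffusion limit determined by the first-order effect of selection on the fixation probability. In a linear game, two first-order coefficients then give the limiting fixation probability of a single mutant at any bounded population-scaled intensity of selection. We verify the criterion for demes that draw their parents independently, under a mixing condition and a local coalescence condition.

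\medskip
\noindent\textbf{Keywords and phrases}: Separation of timescales, Kingman coalescent, Diffusion approximation, Fixation probability, Effective game matrix, One-third law

\noindent\textbf{Mathematics Subject Classification (2020)}: Primary 91A22; Secondary 60J90, 92D25

\section{Introduction}

Many large structured populations behave like well-mixed ones with modified parameters. Forward in time, the local arrangement of types adjusts quickly while their overall frequency drifts slowly. Ethier and Nagylaki (1980 \cite{EN}) gave conditions for a diffusion limit in this situation, which were applied to large demes by Nagylaki (1980 \cite{Na}) and to many demes by Wakeley (2003 \cite{W03}). Backward in time, a brief scattering phase (Wakeley, 1999 \cite{W99}) precedes the coalescent of Kingman (1982 \cite{K}). This is usually proved with a lemma of M\"ohle (1998 \cite{M98}).

Lessard (2024 \cite{L}) brought these tools together for linear games in subdivided populations. He obtained diffusion limits governed by an effective game matrix. He compared them with the direct calculation of the first-order effect of selection on the fixation probability (Rousset, 2003 \cite{R}, Lessard and Ladret, 2007 \cite{LL}), which leads to extensions of the one-third law (Nowak \emph{et al.}, 2004 \cite{NSTF}). He also noted that the hypotheses of the diffusion approach are hard to check, and suggested that the Kingman and diffusion limits extend to many other structures, including isolation by distance and local extinction (see also Roze and Rousset, 2003 \cite{RR}). The direct calculation is available for arbitrary fixed structures (McAvoy and Allen, 2021 \cite{MA}, Allen and McAvoy, 2024 \cite{AM}), but it only gives a derivative at neutrality. This leaves two questions. Which structures have two timescales? And when does the first-order effect of selection determine the rest?

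Answers are known in particular classes. For exchangeable populations, the Kingman limit holds exactly when triple mergers are negligible (M\"ohle, 2000 \cite{M00}). Taylor and V\'eber (2009 \cite{TV}) characterized the collapse of structured genealogies in island models with many demes. For lineages that move independently until they meet, mean-field limits were proved on tori by Cox (1989 \cite{Cox}), and under mixing or spectral conditions by Oliveira (2013 \cite{O}) and Chen, Choi and Cox (2016 \cite{CCC}). The last authors also showed that the Wright-Fisher limit of a voter model is equivalent to an averaging property of its quadratic variation, which can be expressed with four random walks. Chen (2018 \cite{Ch}) extended the diffusion limit to games with death-birth updating on suitable graphs.

In this paper, we assume neither exchangeability, nor independence of lineages, nor mixing. We show that the Kingman coalescent is the extremal case of an inequality between expected coalescence times that holds in every structure, and that asymptotic equality forces the separation of timescales. The result is similar in spirit to the characterization of quasi-random graphs by their four-cycles (Chung \emph{et al.}, 1989 \cite{CGW}).

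The model, with a fixed set of sites and independent, identically distributed time steps, is described in Section 2. In Section 3, we prove the criterion and show that three lineages are not enough. In Section 4, we deduce the neutral diffusion limit. In Section 5, we add selection between two strategies, under conditions (S1)--(S3), and obtain the effective game and the fixation probabilities. Section 6 treats subdivided populations, and Section 7 discusses the scope of the results. Two technical arguments are given in Appendices A and B.

\section{Model}

We use the framework of Allen and McAvoy (2024 \cite{AM}). Each site of a finite set $G$ carries an individual, or a gene, of type $A$ or $B$. The population state is $\bx\in\{0,1\}^G$, with $x_g=1$ for type $A$. Under neutrality, a time step replaces $\bx$ by $\bx\circ\alpha$, where $\alpha:G\to G$ is a random map and $\alpha(g)$ is the site from which the occupant of $g$ descends or comes. The maps of different steps are independent with a common law, called the \emph{structure}.

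Looking backward, the ancestor of $g$ is at $\Phi_t(g)=\alpha_t\circ\cdots\circ\alpha_1(g)$ after $t$ steps. The state $\bx_t$ has the same law as $\bx_0\circ\Phi_t$. Our only standing assumption is that all the coalescence times
\[
T_{gh}=\min\{t\ge0:\Phi_t(g)=\Phi_t(h)\}
\]
are almost surely finite. A single lineage then has a unique stationary distribution $\pi$, which gives the reproductive values. The weighted frequency $X=\sum_g\pi_gx_g$ is a martingale under neutrality. We write $V(\bx)=\E_0((\Delta X)^2\mid\bx)$ for its one-step variance.

A \emph{sample} is a random tuple of sites independent of the maps. It is called a \emph{random sample} if its members are independent with law $\pi$. For a sample, $T_{ij}$ is the coalescence time of members $i$ and $j$, and $T_{1\cdots k}=\max_{i,j\le k}T_{ij}$. We define
\begin{equation}
N_e=\max_{g,h}\E(T_{gh}),\qquad \tau_k=\E(T_{1\cdots k})\ \text{ for a random sample}.
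\end{equation}
These numbers are obtained by solving linear equations.

We consider sequences of structures, with the index suppressed, and a unit of time $\gamma\to\infty$. The letters $C$ and $c$ denote positive constants that do not depend on the index. A sample of fixed size is \emph{admissible} if the law of each member is at most $C\pi$. The joint law is unrestricted, so the members may be neighbours or partners in a game.

A \emph{limit genealogy} of a sample is a subsequential limit in law $(T^*_{ij})$ of $(T_{ij}/\gamma)$, with values in $[0,\infty]$. It defines a right-continuous partition process $\Pi_t$, in which $i$ and $j$ share a block when $T^*_{ij}\le t$.

We say that there are \emph{two timescales with unit $\gamma$} if every limit genealogy of every admissible sample is a Kingman coalescent started from a possibly random partition $\Pi_0$, and $\Pi_0$ consists of singletons for random samples. Thus the structure acts only through $\gamma$ and through instantaneous initial mergers. Afterwards, each pair of blocks merges at rate $1$.

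\section{Genealogical limit}

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] Every structure satisfies $\tau_4\le\frac32N_e$.
\item[(b)] There are two timescales with unit $\gamma\to\infty$ if and only if
\begin{enumerate}
\item[(i)] $\E(T^*_{12})\le1$ in every limit genealogy of an admissible pair, and
\item[(ii)] $\E(T^*_{1234})\ge\frac32$ in every limit genealogy of a random sample of size four.
\end{enumerate}
\item[(c)] If $N_e\to\infty$, there are two timescales with unit $N_e$ if and only if
\begin{equation}\label{crit}
\tau_4/N_e\to 3/2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For four lineages, let $S$ and $S'$ be the first times with at most three and at most two ancestors. Choose a pair that is merged at time $S$, and let $k,l$ be the other two lineages. Then
\begin{equation}\label{id}
6\,T_{1234}=\sum_{i<j}T_{ij}+(T_{kl}-S)+2\,(T_{1234}-S').
\end{equation}
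Indeed, while the block sizes are $(1,1,1,1)$, $(2,1,1)$, $(3,1)$ or $(2,2)$, the three terms on the right accumulate at rates $6+0+0$, $5+1+0$, $3+1+2$ or $4+0+2$, respectively. Each of $T_{ij}$, $T_{kl}-S$ and $T_{1234}-S'$ is the remaining coalescence time of two lineages selected at a stopping time. Its mean is therefore at most $N_e$. This gives $6\tau_4\le9N_e$, which is (a).

Conditions (i) and (ii) are necessary, since the Kingman coalescent of four lineages has mean height $\frac16+\frac13+1=\frac32$. For $\gamma=N_e$, condition (i) holds by Fatou's lemma. Moreover, $T^2\le2\sum_{t<T}(T-t)$ gives $\E(T_{gh}^2)\le2N_e^2$. By uniform integrability and (a), condition (ii) is then equivalent to (\ref{crit}). Hence (c) follows from (b).

It remains to prove that (i) and (ii) are sufficient. We work with limit genealogies, drop the stars, and write $(\mathcal F_t)$ for the filtration of $\Pi$. All the $T_{ij}$ are finite by (i).

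\medskip\noindent\emph{Step 1: restarting.}
Call $t>0$ regular if it is not an atom of any $T_{ij}$. Let $t$ be regular, and let $B$ be an event of positive probability determined by $\Pi$ at finitely many regular times up to $t$. In the finite populations, condition on the corresponding event and take the ancestors at step $\lfloor t\gamma\rfloor$. They are independent of the subsequent maps. Since $\pi$ is stationary, each has law at most $C\pi/(\Prob(B)+o(1))$. Therefore
\begin{equation}\label{restart}
\text{given $B$, the times $(T_{ij}-t)^+$ form a limit genealogy of an admissible sample.}
\end{equation}
Such events form an algebra generating $\mathcal F_t$, so (i) gives $\E((T_{ij}-t)^+\mid\mathcal F_t)\le1$. Approximating a finite stopping time $R$ from above on grids of regular times, we obtain
\begin{equation}\label{kappa}
\kappa_{ij}(R):=1-\E\big((T_{ij}-R)^+\mid\mathcal F_R\big)\ge0 .
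\end{equation}
Note that $\kappa_{ij}(R)=1$ if $T_{ij}\le R$. The integral of $\kappa_{ij}(R)$ over an event of $\mathcal F_R$ does not change when the sample is enlarged. By (\ref{kappa}), whether $\kappa_{ij}(R)$ vanishes on that event is thus unaffected by any admissible enlargement.

\medskip\noindent\emph{Step 2: mergers in a random sample.}
Apply (\ref{id}) to a random sample of size four. By (\ref{kappa}), each remaining time on the right has conditional mean at most $1$. By (ii), all these conditional means equal $1$. The first two terms give
\begin{equation}\label{z1}
\kappa_{12}(0)=0,\qquad \kappa_{34}(T_{12})=0\ \text{ on }\{T_{12}=S\}.
\end{equation}
Let $B=\{T_{12}\le\min(T_{13},T_{23})\}$. On $B\cap\{T_{14}\le T_{12}\}$, we have $S'=T_{12}$ and $T_{1234}=T_{13}$, so the third term gives $\kappa_{13}(T_{12})=0$ there. Enlarge the random sample to size $M$, along a further subsequence. Any lineage $l\ge4$ can play the role of lineage $4$. By exchangeability, the probability that $T_{1l}>T_{12}$ for all $l\ge4$ is at most $1/(M-2)$. As $M$ is arbitrary,
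\begin{equation}\label{z2}
\kappa_{13}(T_{12})=0\ \text{ on }B .
\end{equation}

Now consider a random sample of any size $M$. By (\ref{z1}), it starts from singletons. At a merger time, choose one representative of each block present just before. If representatives $i$ and $j$ merge, then (\ref{z1}) and (\ref{z2}), applied to subsamples containing $i$ and $j$, show that $\kappa=0$ for every other pair of representatives. In particular, no other pair merges at that time.

Consequently, the number of blocks takes every value $j\le M$. At the first time $R_j$ with $j$ blocks, every pair of distinct blocks has conditional mean remaining time exactly $1$. For such a pair,
\[
1=\E(R_{j-1}-R_j\mid\mathcal F_{R_j})+\Prob(\text{the pair does not merge at }R_{j-1}\mid\mathcal F_{R_j}).
\]
Summing over the pairs gives $\E(R_{j-1}-R_j)=1/\binom j2$, and so $\E(R_j)\le2/j$ for every $M$.

\medskip\noindent\emph{Step 3: absorption of an admissible sample.}
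Take a random sample of size $M+1$. If one lineage is still alone when the other $M$ are reduced to $j$ blocks, then it is a singleton when the whole sample is reduced to $j+1$ blocks. At most $j+1$ lineages have this property, so each has it with probability at most $(j+1)/(M+1)$.

Given an admissible sample of size $k$, adjoin an independent random sample of size $M$, and let $R_j$ refer to the latter. Let $E$ be the event that each original lineage has merged with an adjoined one by time $R_j$. Since each original member has law at most $C\pi$,
\begin{equation}\label{absorb}
\Prob(E^c)\le kC\,\frac{j+1}{M+1},\qquad \Prob(R_j>\eps)\le\frac{2}{j\eps}.
\end{equation}
On $E$, the original sample follows the adjoined genealogy from time $R_j$ on. Its later mergers therefore involve one pair of blocks at a time, and Step 2 also gives
\[
\E(T_{12})\ge\E\big((T_{12}-R_j)^+\big)\ge\Prob(E,\ T_{12}>R_j).
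\]
Let $M\to\infty$ and then $j\to\infty$. We find that every jump of $\Pi$ at a positive time merges exactly two blocks, and that $\E(T_{12})\ge\Prob(T_{12}>0)$. The reverse inequality is (\ref{kappa}) at time $0$. Thus every limit genealogy of an admissible pair satisfies
\begin{equation}\label{mean}
\E(T_{12})=\Prob(T_{12}>0).
\end{equation}

\medskip\noindent\emph{Step 4: identification.}
Combining (\ref{restart}) and (\ref{mean}) gives
\[
\E(T_{ij}\mid\mathcal F_t)=\min(t,T_{ij})+1_{\{T_{ij}>t\}}
\]
for regular $t$, and then for all $t\ge0$ by right-continuity. Hence $1_{\{T_{ij}\le t\}}-\min(t,T_{ij})$ is a martingale.

Let $\xi'$ be obtained from a partition $\xi$ by merging the blocks of $i$ and $j$. By Step 3, the number of jumps from $\xi$ to $\xi'$ up to time $t$ is $\int_{(0,t]}1_{\{\Pi_{r-}=\xi\}}\,d1_{\{T_{ij}\le r\}}$, and there are no jumps of any other kind. The compensator of this count is $\int_0^t1_{\{\Pi_r=\xi\}}dr$. So $\Pi$ solves the martingale problem of the Kingman coalescent, which is well posed on a finite state space.
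\end{proof}

Two examples show that neither ingredient of (\ref{crit}) can be simplified.

\medskip\noindent\emph{Three lineages are not enough.}
Let $G=\mathbb F_2^d$ and $\alpha(g)=Lg+b$, where the matrix $L$ and the vector $b$ are independent and uniform. This is a standard construction of three-wise independent variables. Any three distinct points of $G$ are affinely independent, so their images are independent and uniform. Any three lineages therefore move exactly as in the well-mixed Wright-Fisher model of size $2^d$, and $N_e=2^d$.

The differences between four random lineages span a space of dimension $3$ with probability tending to $1$. In one step, a dimension $j\le3$ drops by one with probability $(2^j-1)2^{-d}+O(4^{-d})$, and by more with probability $O(4^{-d})$. The common ancestor is reached at dimension $0$. Hence
\[
\frac{\tau_4}{N_e}\to\frac17+\frac13+1=\frac{31}{21}<\frac32 .
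\]
The behaviour of pairs forces $\gamma\sim N_e$, so no unit of time gives two timescales. Thus no property of three lineages that holds in the Wright-Fisher model can be sufficient.

\medskip\noindent\emph{The maximum $N_e$ cannot be replaced by the mean $\tau_2$.}
Let $G=\{1,\ldots,N\}$, and let $\alpha$ list $N$ independent uniform parents in increasing order. This is a discrete version of the flows of Bertoin and Le Gall (2003 \cite{BL}). It only relabels the Wright-Fisher model, so random samples have Kingman limits and $\tau_4/\tau_2\to3/2$.

However, families are intervals. Two lineages drawn uniformly from the first and last thirds of $G$ can merge by time $tN$ only if some family has weight at least $1/3$. This has probability at most $27\,\Prob(T_{123}\le tN)$ for a random triple, which is $O(t^2)$ in the limit. This admissible pair does not have a Kingman limit.

\section{Neutral diffusion limit}

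We use two initial measures. Under $\Lambda_p$, the sites are independently of type $A$ with probability $p$. The measure $\Lambda_*$ gives mass $1$ to each of the $|G|$ states with a single $A$. Below, $\E_0$ denotes integration over neutral paths started from either one.

Both measures give mass at most $1$ to each event $\{x_g=1\}$, so $\E_0(X_t)\le1$. Moreover, $\E_0(X_t(1-X_t))$ equals $\Prob(T_{12}>t)$ for a random pair, multiplied by $p(1-p)$ or by $1$. Therefore
\begin{equation}\label{qv}
\E_0\sum_{t\le r<t'}V(\bx_r)\le\Prob(t<T_{12}\le t'),\qquad
\E_0\Big(\sum_{t\ge0}V(\bx_t)\,\Big|\,\bx_0\Big)=X_0(1-X_0).
\end{equation}

Call a measure $\nu$ on $G^k$ \emph{scattered} if its marginals are at most $C\pi$ and, for all $i,j$,
\[
\lim_{\eps\to0}\ \limsup\ \sum_{\bg}\nu(\bg)\,\Prob(0<T_{g_ig_j}\le\eps\gamma)=0 .
\]
Let $\bar\nu$ be obtained from $\nu$ by replacing the distinct entries of $\bg$ with independent sites of law $\pi$, equal entries remaining equal. For $\be\in\{0,1\}^k$, put
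\[
\nu[\bx,\be]=\nu\{\bg:(x_{g_1},\ldots,x_{g_k})=\be\}.
\]
Then $\bar\nu[\bx,\be]$ depends on $\bx$ only through $X$, and equals the average of $\nu[\,\cdot\,,\be]$ under $\Lambda_X$. The next lemma takes the place of the convergence of the fast variables in Ethier and Nagylaki (1980 \cite{EN}).

\begin{lemma}\label{le}
Assume two timescales with unit $\gamma$. If $\nu$ is scattered, $\be\neq\mathbf 0$, and $t/\gamma$ has a limit in $(0,\infty)$, then
$\E_0\big|\nu[\bx_t,\be]-\bar\nu[\bx_t,\be]\big|\to0$.
\end{lemma}

\begin{proof}
Let $\Phi_t\nu$ be the image of $\nu$ under $\Phi_t$ acting on each coordinate. Since $\be\ne\mathbf0$, the initial measure gives mass at most $1$ to the states showing $\be$ on any given tuple. The quantity to be estimated is thus at most $\E\|\Phi_t\nu-\Phi_t\bar\nu\|_1$.

The case of vanishing total mass is trivial. Otherwise, passing to a subsequence and normalizing, we may assume that $\nu$ is a probability measure and that the law of its pattern of equal entries converges.

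Two independent draws $\bg,\bg'$, each from $\nu$ or $\bar\nu$, form an admissible sample of size $2k$. Within a draw, distinct sites do not merge instantaneously, because both measures are scattered. Across draws they do not either, because $(g_i,g'_j)$ has law at most $C^2\pi\otimes\pi$. So $\Pi_0$ is given by the two independent patterns, and the limit genealogy is the same whichever measures are used. In particular, $\Prob(\Phi_t\bg=\Phi_t\bg')$ has the same limit in all cases. Expanding the square gives
\[
\E\|\Phi_t\nu-\Phi_t\bar\nu\|_2^2\to0 .
\]
Let $W$ be the set of ancestors at step $t$ of an independent random sample of size $M$. By the Cauchy-Schwarz inequality, $W^k$ contributes at most $M^{k/2}\|\Phi_t\nu-\Phi_t\bar\nu\|_2$ to the $\ell^1$ norm. By (\ref{absorb}), the expected mass of either measure outside $W^k$ is asymptotically as small as we wish for large $M$.
\end{proof}

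Let $w_k(\eps,p)=\E(p^{K})$, where $K$ is the number of blocks at time $\eps$ in a Kingman coalescent of $k$ lineages. By the usual duality, this is the $k$-th moment at time $\eps$ of the Wright-Fisher diffusion started at $p$, whose infinitesimal variance is $x(1-x)$.

Suppose that $\ell/\gamma\to\eps>0$. The law $\nu$ of the ancestors at step $\ell$ of a random sample is scattered, and $\nu[\bx_t,\mathbf1]=\E_0(X_{t+\ell}^k\mid\bx_t)$. Moreover, $|\bar\nu[\bx,\mathbf1]-w_k(\eps,X)|\le o(1)X$. For $t$ as in Lemma \ref{le}, it follows that
\begin{equation}\label{mom}
\E_0\big|\E_0(X_{t+\ell}^k\mid\bx_t)-w_k(\eps,X_t)\big|\to0 .
\end{equation}
Put $t_j=\lfloor j\eps\gamma\rfloor$ and $\Delta_j=X_{t_{j+1}}-X_{t_j}$. By It\^o's formula, the fourth central moment of the diffusion at time $\eps$ is at most $\eps^2p$. Hence (\ref{qv}) and (\ref{mom}) give
\begin{equation}\label{incr}
\E_0(\Delta_j^2)\le\eps+o(1)\quad(j\ge0),\qquad \E_0(\Delta_j^4)\le\eps^2+o(1)\quad(j\ge1).
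\end{equation}

\begin{theorem}\label{neutral}
If there are two timescales with unit $\gamma$, then for every $p$ the neutral process $(X_{\lfloor\gamma t\rfloor})_{t\ge0}$ started from $\Lambda_p$ converges weakly to the Wright-Fisher diffusion. When $\gamma=N_e\to\infty$, this convergence for every $p$ is equivalent to (\ref{crit}).
\end{theorem}

\begin{proof}
We have $\E_0(X_t^k)=\E(p^{K_t})$, where $K_t$ counts the ancestors of a random sample of size $k$. So the moments at one time converge, and (\ref{mom}) extends this to joint moments by induction.

Fix a horizon of $K\gamma$ steps, with $K/\eps$ an integer. By Doob's inequality and (\ref{incr}), the probability that $|X_t-X_{t_j}|>\eta$ within some interval $[t_j,t_{j+1}]$ is at most $\eps\eta^{-2}+K\eps\eta^{-4}+o(1)$. This gives tightness with continuous limits.

Conversely, convergence of the fourth moments for every $p$ identifies the limit law of $K_t$ for $k=4$, and hence that of $T_{1234}/N_e$. Uniform integrability gives (\ref{crit}).
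\end{proof}

\section{Fixation probability}

Under selection, the population is a Markov chain on $\{0,1\}^G$ whose transition matrix $P_s$ replaces the neutral one $P_0$. We assume the following, uniformly in $\bx$.
\begin{enumerate}
\item[(S1)] $P_s(\bx,\cdot)$ is absolutely continuous with respect to $P_0(\bx,\cdot)$, and
\[
\chi^2(\bx):=\sum_{\mathbf y}\frac{(P_s(\bx,\mathbf y)-P_0(\bx,\mathbf y))^2}{P_0(\bx,\mathbf y)}\le CV(\bx).
\]
\item[(S2)] $\E_s(\Delta X\mid\bx)=F(\bx)+o(V(\bx))$, where, for some fixed $k$,
\[
F(\bx)=\sum_{\bg\in G^k}\mu(\bg)\,\phi_{\bg}(x_{g_1},\ldots,x_{g_k}).
\]
Here $|\phi_\bg|\le1$ and $\phi_\bg(\mathbf0)=\phi_\bg(\mathbf1)=0$, while $\mu$ is a measure giving mass at most $CV(\bx)$ to the tuples on which $\bx$ shows both types.
\item[(S3)] $\E_0((\Delta X)^4\mid\bx)=o(V(\bx))$.
\end{enumerate}
These say that selection is no stronger than drift, that it acts through groups of bounded size, and that single steps are small. Linear games correspond to $k=3$. The conditions are checked for subdivided populations in Section 6.

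The direct approach (Rousset, 2003 \cite{R}, Lessard and Ladret, 2007 \cite{LL}) expresses the first-order effect of selection on the fixation probability by the neutral quantity
\begin{equation}
\Psi(\bx)=\sum_{t\ge0}\E_0(F(\bx_t)\mid\bx_0=\bx).
\end{equation}
Let $\psi(p)$ be its average under $\Lambda_p$. By (\ref{qv}), we have $|\Psi|\le CX(1-X)$. Hence $\psi$ is a polynomial of degree at most $k$ with bounded coefficients, vanishing at $0$ and $1$.

Let $\rho_A$ and $\rho_B$ be the fixation probabilities of a single $A$ and a single $B$ placed at a uniformly chosen site. The first-order approximations of $|G|\rho_A$ and $|G|\rho_B$ are $1+\beta_A$ and $1+\beta_B$, where
\[
\beta_A=\psi'(0),\qquad\beta_B=\psi'(1).
\]
In the next theorem, these coefficients need not be small.

\begin{theorem}\label{sel}
Assume two timescales with unit $\gamma$, and (S1)--(S3). Put
\[
u(p)=\int_0^pe^{\psi'(y)}dy\Big/\int_0^1e^{\psi'(y)}dy .
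\]
\begin{enumerate}
\item[(a)] The fixation probability of $A$ from $\Lambda_p$ is $u(p)+o(1)$. Moreover,
\[
|G|\rho_A=u'(0)+o(1),\qquad|G|\rho_B=u'(1)+o(1),\qquad\frac{\rho_A}{\rho_B}=e^{\beta_A-\beta_B}+o(1).
\]
\item[(b)] Along any subsequence on which $\psi$ converges to some $\psi_\infty$, the process $(X_{\lfloor\gamma t\rfloor})_{t\ge0}$ started from $\Lambda_p$ converges weakly to the diffusion with infinitesimal mean and variance
\[
m(x)=-\tfrac12x(1-x)\psi_\infty''(x),\qquad v(x)=x(1-x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: averaging under neutrality.}
On tuples $\bh$ whose entries are not all equal, define
\[
\Gamma(\bh)=\sum_{t\ge0}\sum_\bg\mu(\bg)\,\Prob(\Phi_t\bg=\bh).
\]
We claim that $\Gamma$ is scattered. Start the neutral chain with a single $A$ at a site $h$. A tuple whose ancestors include $h$ and another site shows both types. So (S2) and (\ref{qv}) give $\Gamma\{\bh:h_i=h\}\le C\pi_h$. Next, start from $\Lambda_{1/2}$, under which two distinct ancestors differ in type with probability $1/2$. Then
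\begin{align*}
\sum_\bh\Gamma(\bh)\,\Prob(0<T_{h_ih_j}\le\ell)
&=\sum_{t<\ell}\sum_\bg\mu(\bg)\,\Prob(T_{g_ig_j}>t)\\
&\le2C\,\E_0\sum_{t<\ell}V(\bx_t)\le2C\,\Prob(T_{12}\le\ell).
\end{align*}
For $\ell=\lfloor\eps\gamma\rfloor$, this is at most $2C\eps+o(1)$, which proves the claim.

Splitting $\phi_\bg(\be)$ into positive and negative parts, we can write
\[
\Psi(\bx)=\sum_{\be\ne\mathbf0,\mathbf1}\big(\Gamma_\be^+[\bx,\be]-\Gamma_\be^-[\bx,\be]\big),\qquad0\le\Gamma_\be^\pm\le\Gamma .
\]
Whenever $t/\gamma$ has a limit in $(0,\infty)$, Lemma \ref{le} yields
\begin{equation}\label{Psi}
\E_0|\Psi(\bx_t)-\psi(X_t)|\to0 .
\end{equation}
Define
\[
H_1=F+\tfrac12\psi''(X)V,\qquad H_2=V-X(1-X)/\gamma .
\]
We deduce in Appendix A that, for uniformly bounded and uniformly Lipschitz functions $f$,
\begin{equation}\label{avg}
\E_0\Big|\sum_{t<\lfloor K\gamma\rfloor}f(X_t)H(\bx_t)\Big|\to0 .
\end{equation}
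This holds for $H=H_1$, $K\le\infty$ and both initial measures, and for $H=H_2$, $K<\infty$ and $\Lambda_p$.

\medskip\noindent\emph{Step 2: bounds under selection.}
For any function $Y$ of one transition, the Cauchy-Schwarz inequality gives
\[
|\E_s(Y\mid\bx)-\E_0(Y\mid\bx)|^2\le\chi^2(\bx)\,\E_0(Y^2\mid\bx).
\]
By (S1) and (S3), the second moment of $\Delta X$ under selection is therefore $V+o(V)$, and its third absolute moment is $o(V)$. For $f$ bounded in $C^3$, Taylor's formula gives
\begin{equation}\label{taylor}
\E_s(\Delta f(X)\mid\bx)=f'(X)F+\tfrac12f''(X)V+o(V).
\end{equation}
Take $f(x)=e^{-\lambda x}$ with $\lambda$ large and fixed. Since $|F|\le CV$, the right side is eventually at least $e^{-\lambda}V$. Since $f\le1$ and $1-f(X_0)\le\lambda X_0$, summation gives the first of the bounds
\begin{equation}\label{apriori}
\E_s\Big(\sum_tV(\bx_t)\,\Big|\,\bx_0\Big)\le CX_0,\qquad
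\E_s\Big(\Big(\sum_tV(\bx_t)\Big)^2\,\Big|\,\bx_0\Big)\le CX_0 .
\end{equation}
The second follows from the first by the Markov property. On a recurrent class of $P_s$ we must then have $V=0$, and hence $P_s=P_0$ by (S1). So the class is a monomorphic state, and one type fixes almost surely.

\medskip\noindent\emph{Step 3: change of measure.}
As in Chen (2018 \cite{Ch}), we compare the two chains through the likelihood ratio $L$ of the path, taken here up to fixation. Relative entropy is at most the $\chi^2$ divergence. By (S1) and (\ref{apriori}), we get $\E_s(\log L)\le C$ under both initial measures. Also $\E_s(1/L)\le\E_s(1)$, so the nonnegative function $\log L-1+1/L$ has integral at most $C$. Thus $\{L>R\}$ has measure at most $C/(\log R-1)$ under selection, for $R>e$. For any function $Y$ of the path, it follows that
\begin{equation}\label{transfer}
\E_s|Y|\le R\,\E_0|Y|+\Big(\frac{C\,\E_s(Y^2)}{\log R-1}\Big)^{1/2}.
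\end{equation}
Together with (\ref{apriori}), this shows that (\ref{avg}) also holds with $\E_s$ in place of $\E_0$. Applied to indicators, it transfers the tightness estimate of Theorem \ref{neutral}.

\medskip\noindent\emph{Step 4: conclusion.}
We rewrite (\ref{taylor}) as
\begin{equation}\label{gen}
\E_s(\Delta f(X)\mid\bx)=f'H_1+\tfrac12(f''-\psi''f')\Big(\frac{X(1-X)}{\gamma}+H_2\Big)+o(V).
\end{equation}
By Step 3, every limit of the rescaled process solves the martingale problem in (b). This problem is well posed (Ethier and Kurtz, 1986 \cite{EK}, Section 8.2), which proves (b).

For $f=u$, the middle term of (\ref{gen}) vanishes. Summing over all time steps gives
\[
\E_s(u(X_\infty))=\E_s(u(X_0))+o(1).
\]
Note that $\sum_g\pi_g^2=\Prob(T_{12}=0)\to0$. Under $\Lambda_p$, the left side is the fixation probability and the right side is $u(p)+o(1)$. Under $\Lambda_*$, the left side is $|G|\rho_A$, and $\E_s(u(X_0))=\sum_gu(\pi_g)=u'(0)+o(1)$. Exchanging the types replaces $\psi(p)$ by $-\psi(1-p)$ and gives the result for $\rho_B$.
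\end{proof}

For a linear game, $\psi$ is at most cubic, so $\psi(p)=p(1-p)(\beta_A(1-p)-\beta_Bp)$. The limit is that of a well-mixed population with the population-scaled effective game matrix
\begin{equation}\label{matrix}
\begin{pmatrix}0&2\beta_A+\beta_B\\ \beta_A+2\beta_B&0\end{pmatrix},
\end{equation}
and the fixation probability of a single mutant satisfies
\begin{equation}\label{fix}
|G|\rho_A=\left(\int_0^1\exp\big\{3(\beta_A+\beta_B)y^2-2(2\beta_A+\beta_B)y\big\}\,dy\right)^{-1}+o(1).
\end{equation}

\section{Subdivided populations}

The next result, proved in Appendix B, verifies the criterion when dependence between lineages is local. The joint choice of parents within a unit is otherwise arbitrary.

\begin{theorem}\label{units}
Suppose that $G$ is partitioned into units, and that the restrictions of $\alpha$ to the units are independent. Suppose also that there are integers $1\le\ell=o(N_e)$ and a constant $c>0$ such that
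\begin{enumerate}
\item[(a)] $\delta:=\max_g\|\Prob(\Phi_\ell(g)\in\cdot)-\pi\|_{\rm TV}\to0$, and
\item[(b)] $\Prob(T_{gh}\le\ell)\ge c$ whenever $g$ and $h$ are in the same unit.
\end{enumerate}
Then $\tau_4/N_e\to3/2$.
\end{theorem}

Consider the model of Lessard (2024 \cite{L}), with $D$ demes of size $N$, soft selection and Wright-Fisher updating. Deme $j$ has payoffs $a_j,b_j,c_j,d_j$, and we now write $x_j$ for its frequency of $A$. Selection changes this frequency to
\[
\tilde x_j=x_j+s\,x_j(1-x_j)\big((a_j-c_j)x_j+(b_j-d_j)(1-x_j)+O(s)\big).
\]
Given the backward migration matrix $\mathbf M=(m_{ij})$, the individuals of deme $i$ in the next generation are independently of type $A$ with probability $\tilde p_i=\sum_jm_{ij}\tilde x_j$.

If $\mathbf M$ is fixed, the units are single sites and (b) is trivial. We also allow $\mathbf M$ to be drawn afresh at each step with independent rows, independently of the types. This describes, for instance, local extinction followed by recolonization from one deme. The units are then the demes, and (b) holds if $N$ and the number of possible source demes of each deme are bounded. Let $(q_i)$ be the stationary distribution of $\E(\mathbf M)$, so that $\pi_g=q_i/N$ in deme $i$.

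\begin{corollary}
In this model, assume the hypotheses of Theorem \ref{units}, bounded payoffs, $\min_iq_i\ge c/D$, and $s=\sigma/(ND)$ with $\sigma$ bounded. Then Theorem \ref{sel} and Eqs.\ (\ref{matrix}) and (\ref{fix}) hold, with $\gamma=N_e$ and
\[
\beta_A=s\sum_jq_j\Big(\tfrac13(a_j-c_j)\,\E_j(S_2)+(b_j-d_j)\big(\E_j(S_3)+\tfrac13\E_j(S_2)\big)\Big).
\]
Here $\E_j(S_r)$ is the neutral expected time with $r$ ancestors for three individuals drawn with replacement from deme $j$. The coefficient $\beta_B$ is obtained by exchanging $a_j$ with $d_j$ and $b_j$ with $c_j$.
\end{corollary}

\begin{proof}
Theorems \ref{main} and \ref{units} give two timescales. In particular, $ND\to\infty$ and $s\to0$. Put $p_i=\sum_jm_{ij}x_j$ and $V_{\mathbf M}=N^{-1}\sum_iq_i^2p_i(1-p_i)$. This is the neutral variance given $\mathbf M$, so $\E(V_{\mathbf M})\le V$. By concavity,
\begin{equation}\label{conc}
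\sum_jm_{ij}x_j(1-x_j)\le p_i(1-p_i),
\end{equation}
whence $|\tilde p_i-p_i|\le Csp_i(1-p_i)$. Given $\mathbf M$, the $\chi^2$ divergence is therefore at most
\[
\prod_i\big(1+Cs^2p_i(1-p_i)\big)^N-1\le CV_{\mathbf M}.
\]
Joint convexity of this divergence gives (S1).

Next, $\E_s(\Delta X\mid\bx)=\sum_jq_j(\tilde x_j-x_j)$, and (\ref{conc}) gives $s\sum_jq_jx_j(1-x_j)\le CV$. So (S2) holds with $\mu$ equal to $Cs$ times the law of three individuals drawn with replacement from a deme chosen according to $(q_j)$.

Under neutrality, $\Delta X$ is a sum of independent centred contributions of the units, each bounded by the $\pi$-weight of its unit. Let $\omega$ be the sum of the squared weights. Then $\E_0((\Delta X)^4\mid\bx)\le3V^2+\omega V\le4\omega V$, and $c\,\omega\le\Prob(T_{12}\le\ell)\to0$. This gives (S3).

Finally, $\beta_A$ is the integral of $\Psi$ under $\Lambda_*$. The term $x_j^2(1-x_j)$ contributes the expected time during which two given lineages are merged and the third is not. The term $x_j(1-x_j)^2$ contributes the expected time during which a given lineage is alone. The formula follows by exchangeability of the three lineages.
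\end{proof}

\noindent\emph{Uniform dispersal.}
Let $m_{ij}=(1-m)1_{\{i=j\}}+m/D$, where $D\ge2$, $N$ and $0<m\le1$ may all vary. First-step analysis gives the mean coalescence time $ND$ for distinct individuals of one deme. The maximum is attained in different demes, and
\[
N_e=D\Big(N-1+\frac1{m(2-m)}\Big),\qquad 1-\frac{\tau_2}{N_e}=\frac1{m(2-m)N_e}.
\]
By (\ref{id}), the criterion requires $\tau_2/N_e\to1$, that is, $mN_e\to\infty$. Since $\delta\le(1-m)^\ell$, this is also sufficient. Hence (\ref{crit}) holds if and only if
\[
D(1+Nm)\to\infty .
\]
This one condition contains the large-demes limit, the many-demes limit, and arbitrarily low migration between many demes.

\medskip\noindent\emph{Isolation by distance.}
Place the demes on a torus of side $L\to\infty$ in a fixed dimension at least $2$. Let $\E(\mathbf M)$ be the symmetric nearest-neighbour walk that moves with probability $0<m\le1/2$. Its mixing time is $O(L^2/m)$. Two random lineages first share a deme after a mean time $\sum_{\lambda\ne1}(1-\lambda^2)^{-1}$, where $\lambda$ runs over the eigenvalues of $\E(\mathbf M)$, and this is at least $cL^2(\log L)/m$ (see Levin and Peres, 2017 \cite{LP}). So (a) holds. The corollary applies for all $N$ and $m$ if $\mathbf M$ is fixed. It applies for bounded $N$ if demes go extinct independently and are recolonized from a neighbour.

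\section{Discussion}

The direct approach to fixation probabilities uses expected coalescence times, while the diffusion approach seems to need much finer information. Theorems \ref{main}--\ref{sel} show that expected times are enough. One ratio decides whether there are two timescales with unit $N_e$. If there are, and (S1)--(S3) hold, the first-order effect of selection determines the whole diffusion. No recurrence system for the fast variables has to be identified or shown to converge.

The criterion is itself a statement about first-order effects. For random groups of three players with payoff difference $1+X+X^2$, the function $F=(X-X^4)/N_e$ has $\beta_A=\tau_4/N_e$. Linear games cannot serve as such a test, because they involve only three lineages. In the affine example of Section 3, any $F$ with $k=3$ has the same $\Psi$ as in the Wright-Fisher model. The direct approach thus gives the one-third law there, although the neutral frequency has no Wright-Fisher limit.

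Theorem \ref{sel} also bears on recurrent mutation. In the low-mutation limit of Lessard (2024 \cite{L}), the average abundance of $A$ is $\rho_A/(\rho_A+\rho_B)$. Under our hypotheses, this equals $1/(1+e^{\beta_B-\beta_A})+o(1)$. If $\beta_A-\beta_B$ stays away from $0$, the strategy that is more abundant to first order therefore remains so at every fixed population-scaled intensity of selection.

Some restrictions remain. The set of sites is fixed, successive parent maps are independent, and the proofs give no rate of convergence. Conditions (S1)--(S3) are sufficient, and we do not claim that they are necessary. In particular, (S1) can fail for selection of order $1/N_e$ when reproductive values are very uneven. It would be interesting to know whether limits with multiple mergers have a comparable characterization.

\section*{Appendix A: Averaging over short time intervals}

We prove (\ref{avg}). Let $K<\infty$, $\eps=K/J$ for an integer $J$, and $t_j=\lfloor j\eps\gamma\rfloor$. Constants may depend on $K$. For $0\le j<J$, let $Y_j$ and $Q_j$ be the sums of $H(\bx_t)$ and $|H(\bx_t)|$ over $t_j\le t<t_{j+1}$.

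We have $|H|\le C(V+X/\gamma)$, so (\ref{qv}) gives $\E_0(Q_0)\le C\eps+o(1)$. For a martingale started at $0$, the second moment of the predictable quadratic variation is at most a universal constant times the fourth moment of the final value (Burkholder, 1973 \cite{B}). With (\ref{incr}), this gives
\begin{equation}\label{Q}
\E_0(Q_j^2)\le C\eps^2+o(1)\qquad(j\ge1).
\end{equation}

We next show that
\begin{equation}\label{Y}
\E_0\big|\E_0(Y_j\mid\bx_{t_j})\big|\to0\qquad(j\ge1).
\end{equation}
For $H_1$, put $\Theta=\Psi-\psi(X)$. By the definition of $\Psi$, Taylor's formula and (S3), we have $\E_0(\Delta\Theta\mid\bx)=-H_1+o(V)$. Summing over the interval and using (\ref{qv}) and (\ref{Psi}) gives (\ref{Y}).

For $H_2$, apply (\ref{mom}) with $k=2$. The conditional mean of the sum of $V$ is the conditional variance of $\Delta_j$, which is $(1-e^{-\eps})X_{t_j}(1-X_{t_j})$ up to an error vanishing in $L^1$. By dominated convergence, the conditional mean of the sum of $X(1-X)/\gamma$ is $X_{t_j}(1-X_{t_j})\int_0^\eps e^{-r}dr$ up to such an error. The two cancel.

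Let $\Sigma$ be the sum in (\ref{avg}). We modify it in three ways.
\begin{itemize}
\item Dropping the first interval costs $C\eps+o(1)$ in $L^1$.
\item Replacing $f(X_t)$ by $f(X_{t_j})$ on the other intervals costs at most
\[
C\sum_{j\ge1}\big(\E_0(\Delta_j^2)\,\E_0(Q_j^2)\big)^{1/2}\le C\sqrt\eps+o(1),
\]
by Doob's inequality, (\ref{incr}) and (\ref{Q}).
\item Subtracting from each $Y_j$ its conditional mean costs $o(1)$, by (\ref{Y}).
\end{itemize}
What remains is a sum of martingale differences whose squared $L^2$ norm is at most $C\eps+o(1)$. Since $\eps$ is arbitrary, $\E_0(|\Sigma|\,1_E)\to0$ for any events $E$ of bounded measure. This settles the case of $\Lambda_p$.

For $\Lambda_*$ and $H_1$, take $E=\{\sup_tX_t>\eta\}$, whose measure is at most $1/\eta$. Outside $E$, we have $|\Sigma|\le C\sum_tV(\bx_t)1_{\{X_t\le\eta\}}$. Choose a smooth function $h$ with $h(0)=h'(0)=0$ and $1_{[0,\eta]}\le h''\le1_{[0,2\eta]}$. Then $0\le h(x)\le2\eta x$, and Taylor's formula with (S3) gives
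\[
\E_0\sum_tV(\bx_t)1_{\{X_t\le\eta\}}\le2\,\E_0(h(X_\infty))+o(1)\le4\eta+o(1).
\]
Let $\eta\to0$. Finally, for $H_1$, the steps after $\lfloor K\gamma\rfloor$ contribute at most $Ce^{-K}+o(1)$ by (\ref{qv}). This gives the case $K=\infty$.

\section*{Appendix B: Genealogical process with independent units}

We prove Theorem \ref{units}. Put $\kappa(g,h)=1-\E(T_{gh})/N_e\in[0,1]$, a relatedness coefficient of the kind considered by Slatkin (1991 \cite{S}). Let
\[
\bar\kappa=1-\tau_2/N_e,\qquad\kappa^*=\max_g\sum_h\pi_h\kappa(g,h).
\]
Along two lineages, $\kappa-\min(t,T_{gh})/N_e$ is a martingale. Thus, between stopping times at most $r$ steps apart, the mean of $\kappa$ increases by an amount in $[0,r/N_e]$. In particular,
\begin{equation}\label{quick}
\Prob(T_{gh}\le r)\le\kappa(g,h)+r/N_e .
\end{equation}
By (b), we eventually have $\kappa\ge c/2$ within each unit.

Say that two lineages \emph{meet} when they are in the same unit. Up to and including their first meeting time, any number of lineages can be coupled with independent walkers.

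\medskip\noindent\emph{Pairs.}
Start from a pair with $\kappa=0$, and stop at its first meeting or at step $\ell$, whichever comes first. The stopped value of $\kappa$ is at least $c/2$ times its value for the independent walkers at step $\ell$. Hence $\ell/N_e\ge(c/2)(\bar\kappa-2\delta)$, and $\bar\kappa\to0$.

Let $U$ have law $\pi$. Given the maps, the probability that $U$ has merged with a fixed site $g$ by step $r$ is the weight of one family. This is at most the square root of the sum of the squared family weights. By Jensen's inequality and (\ref{quick}),
\[
\Prob(T_{gU}\le r)\le(\bar\kappa+r/N_e)^{1/2}.
\]
A meeting by step $\ell$ is followed by a merger by step $2\ell$ with probability at least $c$. Bounding $\kappa(g,U)$ by its conditional mean at step $\ell$, we obtain
\[
\kappa^*\le c^{-1}(\bar\kappa+2\ell/N_e)^{1/2}+\bar\kappa+\delta\to0 .
\]

\medskip\noindent\emph{The first merger.}
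Consider a random sample of size $k\in\{3,4\}$, and let $S$ be the first time with fewer than $k$ ancestors. Let $Z(t)\in[0,5]$ be the sum of $\kappa$ over all pairs of lineages at step $t$, with one largest term omitted. We show that $z_k:=\E(Z(S))\to0$.

Let $\theta_1$ be the first meeting time. When walkers $i$ and $j$ first meet, every other pair contains a stationary walker independent of its partner and of that time. Summing over the possible pairs gives $\E(Z(\theta_1))\le30\kappa^*$. For a fixed integer $J$, it follows that
\[
\zeta:=\E\big(Z(S);\ S\le\theta_1+(2J+1)\ell\big)\le30\kappa^*+5(2J+1)\ell/N_e\to0 .
\]

Let $\theta_{i+1}$ be the first meeting time at or after $\theta_i+\ell$. By (b), we have $S\le\theta_J+\ell$ with probability at least $1-(1-c)^J$. On this event, $S\in[\theta_I,\theta_I+\ell)$ for some $I\le J+1$, since $S$ is a meeting time. Let $i\le I$ be the last index such that $i=1$ or $\theta_i\ge\theta_{i-1}+2\ell$. Then $\theta_i\le S\le\theta_i+(2J+1)\ell$.

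The case $i=1$ contributes at most $\zeta$ to $z_k$. Fix $i\ge2$. On the event $\theta_i\ge\theta_{i-1}+2\ell$, the lineages are still distinct at step $\theta_{i-1}+\ell$, and they follow independent walkers for the next $\ell$ steps. The final positions of these walkers have a law within $k\delta$ of $\pi^{\otimes k}$, and $\theta_i$ is the first meeting time from then on. By the strong Markov property, this value of $i$ contributes at most $\zeta+20\delta$. Therefore
\[
z_k\le5(1-c)^J+(J+1)(\zeta+20\delta),
\]
and $z_k\to0$ because $J$ is arbitrary.

\medskip\noindent\emph{Conclusion.}
Taking expectations in (\ref{id}) gives
\[
9-6\tau_4/N_e=6\bar\kappa+e_1+2e_2 ,
\]
where $e_1$ and $e_2$ are the means of $\kappa$ for the pairs selected at $S$ and $S'$. The pair merged at $S$ has $\kappa=1$, so $e_1\le z_4$. At $S'$, we can choose three lineages that represent all the remaining ancestors and whose first merger time is $S'$. There are four possible triples, so $e_2\le4z_3$. The right side therefore tends to $0$. \hfill$\square$

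\end{document}
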